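# Polylogarithmic Zeroth-Order Methods for Near Clarke Frank–Wolfe Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-time guarantees for constrained Lipschitz optimization certify a convex combination of nearby subgradients, and the best zeroth-order bound for doing so is $\mathcal O(d\delta^{-1}\epsilon^{-3})$. We ask whether the convex combination is needed on the simplex and the $\ell_1$-ball, two standard domains of Frank–Wolfe methods. We show that it is not, and that for fixed $\epsilon$ the dependence on both $d$ and $1/\delta$ can be improved exponentially. With $(\epsilon^{-1}\log(d/\delta))^{\mathcal O(1/\epsilon^2)}$ stochastic function values at feasible points, our algorithm gets within distance $\delta$ of a feasible point at which a single Clarke subgradient has Frank–Wolfe gap at most $\epsilon$. The objective need only be Lipschitz in the Euclidean norm. A polylogarithmic bound holds on every $\ell_p$-ball with $p<2$, whereas exponentially many queries are necessary for $p\ge2$. We also show that an exponential dependence on the accuracy is unavoidable.

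## 1. Introduction

We study the stochastic problem

$$\min_{x\in\Omega}F(x):=\mathbb E_{\xi\sim\mathcal P}[f(x;\xi)],\tag{1}$$

where $\Omega\subseteq\mathbb R^d$ is convex and compact, the components are Lipschitz, and only their values can be observed.

Liu et al. (2024) introduced two Frank–Wolfe criteria for this problem. At a Clarke Frank–Wolfe stationary point (CFWSP), some subgradient has a small gap. At a Goldstein Frank–Wolfe stationary point (GFWSP), some average of subgradients from a $\delta$-ball has a small gap. Their Theorem 4.7 rules out computing the former, and their algorithms target the latter.

An intermediate goal is to get within distance $\delta$ of a CFWSP. It looks hopeless, because the unconstrained analogue takes exponentially many queries in $d$ (Kornowski & Shamir, 2022). However, the hard instance of Liu et al. is posed on the cube $[-100,100]^d$, where the gap controls the Euclidean norm of a subgradient at points well inside the set. On the $\ell_1$-ball, the gap controls only its largest coordinate. This suggests our question.

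*On the simplex and the $\ell_1$-ball, is Goldstein averaging necessary, and are the factors $d$ and $1/\delta$ necessary?*

For fixed $\epsilon$, the answer to both parts is no. We give a zeroth-order recursive tilted descent method (ZO-RTD) that gets within $\delta$ of an $\epsilon$-CFWSP with $\mathrm{polylog}(d/\delta)$ function values. It assumes no smoothness, weak convexity or sparsity. To our knowledge, no such bound was known even for GFWSPs with exact function values. Table 1 lists the results.

*Table 1. Function query oracle (FQO) complexity for unit Lipschitz constant and bounded diameter. NCFWSP means a point within $\delta$ of an $\epsilon$-CFWSP. Here $\kappa=(16/\epsilon)^{2p/(2-p)}$, with $p=1$ for the simplex. Corollary 4.5 gives the parameter ranges of the lower bounds.*

| Method | Feasible set | Criterion | FQO | Reference |
|---|---|---|---|---|
| VR-ZOSFW | any | GFWSP | $\mathcal O(d^{3/2}\delta^{-1}\epsilon^{-3})$ | Liu et al. (2024) |
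| Online conversion | any | GFWSP | $\mathcal O(d\delta^{-1}\epsilon^{-3})$ | Buzaglo & Kornowski (2026) |
| **ZO-RTD** | simplex; $\ell_p$-ball, $p<2$ | NCFWSP and GFWSP | $(\kappa\log(d/\delta))^{\mathcal O(\kappa)}$ | Theorem 5.2 |
| Lower bound | simplex; $\ell_p$-ball, $p<2$ | NCFWSP | $\exp(c_p\min\{d,\kappa\})$ | Corollary 4.5 |
| Lower bound | nuclear norm ball | NCFWSP | $\exp(c_0\sqrt d)$ | Corollary 4.5 |
| Lower bound | $\ell_p$-ball, $p\ge2$ | NCFWSP | $\exp(c_0d)$ | Corollary 4.5 |

**Paper Organization** Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 defines the criterion and states the lower bounds. Section 5 gives the algorithm and its guarantees, and Section 6 concludes. The proofs are in Appendices A–D.

## 2. Related Works

### 2.1. Non-Asymptotic Analysis of Lipschitz Functions

**Goldstein Stationarity** Zhang et al. (2020) gave dimension-free guarantees for unconstrained Goldstein stationarity. Cutkosky et al. (2023) obtained the optimal stochastic first-order rate, and Kornowski & Shamir (2024) obtained a zeroth-order rate linear in $d$. Buzaglo & Kornowski (2026) extended these rates to the constrained criteria of Liu et al. (2024), and Li et al. (2026) treated composite problems. The constrained rates are worst-case over feasible sets, whereas ours use the shape of the set.

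**Near Stationarity** Points near approximately stationary points can be found for weakly convex functions (Davis & Drusvyatskiy, 2019). For general Lipschitz functions with subgradients measured in $\ell_2$, Kornowski & Shamir (2022) proved an exponential lower bound. Our Theorem 4.4 adapts their idea of hiding a descent channel in a random direction. Our main contribution is the upper bound.

### 2.2. Related Techniques

Zeroth-order methods with logarithmic dependence on $d$ are known under sparsity assumptions on the objective (Wang et al., 2018; Balasubramanian & Ghadimi, 2018). Lemma A.2 is a multiscale form of the variational principle of Ekeland (1974), in the spirit of fixed-dimensional trapping methods (Bubeck & Mikulincer, 2020; Hollender & Zampetakis, 2023). The divergence argument in Lemma A.3 is related to the vector-field method of Zhang et al. (2017) for Langevin dynamics.

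## 3. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B_p$ for the unit $\ell_p$-ball and $\Sigma_d$ for the probability simplex. For $J\subseteq[d]$, the space $\mathbb R^J$ consists of the vectors supported on $J$, and $x_J$ is the projection of $x$ onto it.

### 3.1. Problem Assumptions

**Assumption 3.1.** Each $f(\cdot;\xi)$ is $L(\xi)$-Lipschitz on $\mathbb R^d$ in the Euclidean norm, and $\mathbb E[L(\xi)^2]\le G^2$.

An FQO call returns $f(x;\xi)$. As in Liu et al. (2024), one sample $\xi$ may be evaluated at two points. The set $\Omega$ is known, and we may project onto it.

**Assumption 3.2.** Either $\mathbb B_1\subseteq\Omega\subseteq R\,\mathbb B_p$ for some $1\le p<2$ and $R\ge1$, or $\Omega=\Sigma_d$, in which case we set $p=R=1$.

### 3.2. Background for Nonsmooth Analysis

Let $\partial F$ be the Clarke subdifferential. We use its sum rule, affine chain rule and optimality conditions (Clarke, 1990). Put

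$$\operatorname{gap}(x,g):=\max_{u\in\Omega}\langle g,x-u\rangle .$$

**Definition 3.3** (Liu et al. (2024))**.** A point $x\in\Omega$ is an $\epsilon$-CFWSP if $\operatorname{gap}(x,g)\le\epsilon$ for some $g\in\partial F(x)$. It is a $(\delta,\epsilon)$-GFWSP if this holds for some $g\in\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial F(y)$.

### 3.3. Gaussian Smoothing

Let $W:\mathbb R^n\to\mathbb R$ be 1-Lipschitz, and let $Z,Z'$ be independent standard Gaussian vectors. We use the Gaussian Poincaré and concentration inequalities (Boucheron et al., 2013):

$$\operatorname{Var}W(Z)\le1,\qquad \Pr[W(Z)\ge\mathbb EW(Z)+\alpha]\le e^{-\alpha^2/2}\quad(\alpha\ge0).\tag{2}$$

For $0<s<\pi/2$, define $V(z):=\mathbb EW(z\cos s+Z'\sin s)$. This function is smooth and 1-Lipschitz, and $\mathbb EV(Z)=\mathbb EW(Z)$. Gaussian integration by parts gives

$$\nabla V(z)=\cot s\;\mathbb E[W(z\cos s+Z'\sin s)Z'],\qquad|\partial_{jj}V|\le\cot s\le1/s.\tag{3}$$

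The Maurey–Pisier rotation argument (Pisier, 1986) gives

$$\mathbb E\exp\big(\alpha(V(Z)-W(Z))\big)\le e^{\alpha^2s^2/2}\quad(\alpha\in\mathbb R).\tag{4}$$

Indeed, put $Z_\vartheta=Z\cos\vartheta+Z'\sin\vartheta$. For smooth $W$ we have $W(Z_s)-W(Z)=\int_0^s\langle\nabla W(Z_\vartheta),\dot Z_\vartheta\rangle\,d\vartheta$, where $Z_\vartheta$ and $\dot Z_\vartheta$ are independent standard Gaussians. Jensen's inequality yields (4), and the general case follows by mollification.

## 4. Near Stationarity for Constrained Nonsmooth Optimization

### 4.1. Definitions

**Definition 4.1.** A point $x\in\Omega$ is a $(\delta,\epsilon)$-near Clarke Frank–Wolfe stationary point (NCFWSP) if some $\epsilon$-CFWSP $y\in\Omega$ satisfies $\|x-y\|\le\delta$.

The algorithm works with the following unconstrained notion.

**Definition 4.2.** A point $y$ is *$b$-flat* for a function $\Phi$ if it is a local minimizer of $\Phi+b\|\cdot-y\|_1$.

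By the sum rule, a Lipschitz function has a subgradient with $\|g\|_\infty\le b$ at every $b$-flat point.

### 4.2. Properties

The function $\operatorname{gap}(\cdot,g)$ is $G$-Lipschitz whenever $\|g\|\le G$. This proves the following relation.

**Proposition 4.3.** *Every $(\delta,\epsilon)$-NCFWSP is a $(\delta,\epsilon+G\delta)$-GFWSP.*

The new criterion is expensive whenever a high-dimensional projection of $\Omega$ contains a large ball.

**Theorem 4.4.** *Suppose the orthogonal projection of $\Omega$ onto an $n$-dimensional subspace contains a ball of radius $\rho$ in that subspace. Let $\epsilon\le G\rho/32$ and $\delta\le\rho/100$. If a randomized algorithm uses at most $T$ exact function values and finds a $(\delta,\epsilon)$-NCFWSP of every $G$-Lipschitz function with probability at least $1/2$, then $T\ge\frac18e^{n/2048}-1$.*

**Corollary 4.5.** *Let $\epsilon\le G/64$. The bound of Theorem 4.4 holds with:*

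1. *$n=\min\{d,\lfloor(G/(32\epsilon))^{2p/(2-p)}\rfloor\}$ on $\mathbb B_p$ for $1\le p<2$, if $\delta\le\epsilon/(4G)$;*
2. *$n=\lfloor\frac12\min\{d,(G/(32\epsilon))^2\}\rfloor$ on $\Sigma_d$, if $\delta\le\epsilon/(4G)$;*
3. *$n=d$ on $\mathbb B_p$ for $p\ge2$, and $n=m$ on the unit nuclear norm ball in $\mathbb R^{m\times m}$, if $\delta\le1/100$.*

## 5. Zeroth-Order Stochastic Methods

We first search for $b$-flat points of a function $\Phi=\mathbb E\varphi(\cdot;\xi)$ that satisfies Assumption 3.1 with $G=1$. Fix $b\in(0,1]$, radii $r_0,\delta>0$ and a failure probability $\Lambda\in(0,1)$. With $C_0$ a large absolute constant, set

$$a=\frac b{512},\quad k=\Big\lceil\frac4{a^2}\Big\rceil,\quad\theta=\frac a{8k},\quad\ell=\Big\lceil C_0\log\frac{2d(1+r_0/\delta)}{b\Lambda}\Big\rceil,\quad A=k\ell,$$

$$s=\frac b{16A},\quad t=\frac{bs\cos s}{64},\quad K=\frac{32q}{b^2},$$

where $q$ is the least even integer with $q\ge4$ and $2^q\ge4/b^2$. By adding dummy coordinates, we may assume $d>k$.

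### 5.1. Finding a Descent Coordinate

A Lipschitz function with no flat point nearby may still look constant along every coordinate at the current iterate. Lemma A.3 shows that this cannot persist under Gaussian perturbation. With probability bounded below *independently of $d$*, a smoothed gradient has a large coordinate. Algorithm 1 finds that coordinate and turns it into a very small decrease.

> **Algorithm 1** Discover$(W)$
>
> Values of $W$ are estimated within $A^{-4}/2$, up to a common additive constant.
>
> Repeat the following trial $\lceil A^2e^{3K}\rceil$ times.
> 1. Draw independent standard Gaussians $Z,Z',Z_1,\dots,Z_A$.
> 2. Compute $v=\frac{\cot s}{2A}\sum_{i=1}^A\big(W(Z\cos s+Z_i\sin s)-W(Z\cos s-Z_i\sin s)\big)Z_i$.
> 3. Choose $j\in\arg\max_i|v_i|$. Set $\zeta=-\operatorname{sign}(v_j)e_j$, taking $\operatorname{sign}(0)=1$, and $z=Z\cos s+Z'\sin s$.
> 4. If the estimate of $W(z+t\zeta)-W(z)$ is at most $-3at$, **return** $(z,\zeta)$.
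>
> If no trial returns, report **failure**.

### 5.2. Recursive Tilted Descent

Repeating these small steps would cost a polynomial in $d/\delta$. We instead amplify one step geometrically.

We charge movement at rate $a$ in the $\ell_1$-norm. Once a coordinate has moved, its charge is locally linear, so it can be absorbed into the objective as a *tilt*. A recursive call on the tilted objective then gains an amount proportional to the gain so far. The recursion has depth at most $k$, because a tilt on $k$ coordinates has Euclidean norm at least 2 and supplies a descent direction without any query. Tilts do not spoil stationarity, because their $\ell_\infty$-norm is only $a$.

For a tilt $c\in\{0,\pm a\}^d$, write $\Phi_c=\Phi+\langle c,\cdot\rangle$.

> **Algorithm 2** Descend$(x,c,r)$
>
> 1. Let $J=\operatorname{supp}c$. If $|J|=k$, **return** $x-rc/(ak)$.
> 2. Set $\eta=4\theta|J|$, $\sigma=re^{-\ell}$ and $Q=\{h\in\mathbb R^J:\|h\|_1\le2r\}$.
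> 3. Draw a standard Gaussian $z_0\in\mathbb R^{J^c}$. Apply Lemma A.2 to $h\mapsto\Phi_c(x+\sigma z_0+h)$ to obtain $\bar h\in Q$. If $\|\bar h\|_1\ge r$, **return** $x+\sigma z_0+\bar h$.
> 4. For $z\in\mathbb R^{J^c}$, define
> $$\psi_z(h)=\Phi_c(x+\sigma z+h)+(\eta+3\theta)\|h-\bar h\|_1,\qquad W(z)=\sigma^{-1}\min_{h\in Q}\psi_z(h).$$
> Run Discover$(W)$, evaluating $W$ by Lemma C.1. On failure, **halt all calls** and output $x+\bar h$.
> 5. Given $(z,\zeta)$, let $\tilde h$ minimize $\psi_{z+t\zeta}$ over $Q$ within $\sigma A^{-4}$. Set $x'=x+\sigma z+\bar h$ and $y=x+\sigma(z+t\zeta)+\tilde h$.
> 6. **While** $\|y-x\|_1<r$: set $w=(y-x')_{J^c}$, choose $j\in\arg\max_i|w_i|$, and update
> $$y\leftarrow\text{Descend}\big(y,\;c+a\operatorname{sign}(w_j)e_j,\;|w_j|/6\big).$$
> 7. **Return** $y$.

A run is aborted if an instruction is undefined, or if it would violate the query budget or query region in the next theorem. We count this as a failure.

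**Theorem 5.1.** *Descend$(x,0,r_0)$ makes at most $(\ell/b)^{\mathcal O(1/b^2)}$ FQO calls, all in $x+3r_0\mathbb B_1$. With probability at least $1-\Lambda$, one of the following occurs:*

- *It returns $y\in x+3r_0\mathbb B_1$ with $\Phi(y)\le\Phi(x)-ar_0$.*
- *It halts with an output $\hat x$ such that $\|\hat x-y\|_1\le\delta$ for some $b$-flat point $y$ of $\Phi$. Both points lie in $x+3r_0\mathbb B_1$.*

### 5.3. The Constrained Algorithm

For $0<\epsilon\le G$, define

$$\kappa:=(16GR/\epsilon)^{2p/(2-p)}.$$

> **Algorithm 3** ZO-RTD
>
> 1. Set $\nu=\epsilon/(4GR)$, $\Omega'=(1-\nu)\Omega$ and $\Phi=(F+G\operatorname{dist}(\cdot,\Omega'))/(2G)$.
> 2. Set $b=\kappa^{-1/2}$, $r_0=\nu/3$, $M=\lceil R/(ar_0)\rceil+1$ and $x=0$. In Descend, use radius $\min\{\delta,\epsilon/(2G)\}$ in place of $\delta$, and $\Lambda/M$ in place of $\Lambda$.
> 3. Repeat at most $M$ times: run Descend$(x,0,r_0)$. If it halts, **return** its output. Otherwise, replace $x$ by the projection of the returned point onto $\Omega'$.

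For the simplex, let $\Pi(v)=|v|+d^{-1}(1-\|v\|_1)\mathbf 1$, with absolute values taken coordinatewise. We run Algorithm 3 on $F\circ\Pi$ over $\mathbb B_1$ and apply $\Pi$ to the output.

**Theorem 5.2.** *Suppose Assumptions 3.1 and 3.2 hold, $0<\epsilon\le G$, and $\delta,\Lambda\in(0,1)$. ZO-RTD makes at most*

$$\Big(\kappa\log\frac{2d}{\delta\Lambda}\Big)^{\mathcal O(\kappa)}$$

*FQO calls, all at points of $\Omega$, where the implied constant is absolute. With probability at least $1-\Lambda$, its output is both a $(\delta,\epsilon/2)$-NCFWSP and a $(\delta,\epsilon)$-GFWSP.*

Without the inner ball in Assumption 3.2, we can still delete the convex hull from Definition 3.3. As in that definition, the subgradient may then come from an infeasible point.

**Corollary 5.3.** *Keep the other hypotheses of Theorem 5.2, and let $\Omega\subseteq R\,\mathbb B_p$ be any nonempty convex compact set, with $1\le p<2$ and $R\ge1$. With $\delta^{-1}(\kappa\log\frac{2d}{\delta\Lambda})^{\mathcal O(\kappa)}$ FQO calls within distance $\delta$ of $\Omega$, one can find $x\in\Omega$ such that, with probability at least $1-\Lambda$, $\operatorname{gap}(x,g)\le\epsilon$ for some $g\in\bigcup_{\|y-x\|\le\delta}\partial F(y)$.*

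Theorem 5.1 also shows that the exponential barrier of Kornowski & Shamir (2022) disappears when the subgradient is measured with any exponent above 2.

**Corollary 5.4.** *Suppose Assumption 3.1 holds and $F(0)-\inf F\le\Delta$, with $\Delta>0$. Fix $p^*\in(2,\infty]$ and $\epsilon/G\in(0,1]$. With a number of FQO calls polynomial in $\log\big(2d(1+\Delta/(G\delta))/\Lambda\big)$, one can get, with probability at least $1-\Lambda$, within distance $\delta$ of a point having a subgradient with $\|g\|_{p^*}\le\epsilon$.*

**Remark 5.5.** Since $u^m\le(m/\alpha)^me^{\alpha u}$, the bound in Theorem 5.2 is at most $(\kappa/\alpha)^{\mathcal O(\kappa)}(d/(\delta\Lambda))^\alpha$ for every $\alpha\in(0,1]$. For fixed $p$ and $\Lambda$, with $d\ge\kappa$ and $\delta\le\epsilon/(4G)$, its logarithm matches Corollary 4.5 on $\mathbb B_p$ and $\Sigma_d$ up to a factor $\mathcal O(\log(\kappa\log(2d/\delta)))$. For the weaker GFWSP criterion, it beats $d\delta^{-1}\epsilon^{-3}$ only when $\log(d/\delta)$ is large compared with $\kappa\log\kappa$. The constants are large, and we make no claim of practical efficiency.

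## 6. Conclusion

At fixed accuracy, near Clarke Frank–Wolfe stationarity costs $\mathrm{polylog}(d/\delta)$ noisy function values on the simplex and on $\ell_p$-balls with $p<2$. The cost becomes exponential in $d$ at $p=2$, and it is exponential in the matrix size on the nuclear norm ball.

We do not know whether the degree of the polylogarithm must grow as $\epsilon\to0$. We also do not know whether the factor $1/\delta$ in Corollary 5.3 can be removed.

---

Appendix A collects three tools, and Appendix B proves the lower bounds. Appendix C analyzes the recursion, and Appendix D derives the results of Section 5.3.

## A. Supporting Lemmas

The parameters of Section 5 satisfy

$$A\ge2^{20}/b^2,\quad1/\theta\le A^2,\quad A^{-3}\le at,\quad t\le1,\quad K\le128/b^3.\tag{5}$$

For $C_0$ large, every $r\le r_0$ and $\sigma=re^{-\ell}$ also satisfy

$$10\,dA^3\sigma\le\min\{r,\delta\}.\tag{6}$$

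Define $X(y)=\varphi(y;\cdot)-\varphi(0;\cdot)$, a 1-Lipschitz map from $\mathbb R^d$ to $L^2(\mathcal P)$. Recall that any subset of an $m$-dimensional $\ell_1$-ball of radius $\rho$ has a $\tau$-net in $\ell_1$ with at most $(1+2\rho/\tau)^m$ points.

**Lemma A.1.** *If $\|X(y)-X(y')\|_{L^2}\le H\tau$ for a known $H\ge1$, then $\mathcal O(H^2A^2)$ FQO calls estimate $\Phi(y)-\Phi(y')$ within $\tau$, with failure probability at most $e^{-A^2}$.*

*Proof.* By Chebyshev's inequality, an average of $\lceil4H^2\rceil$ samples of $\varphi(y;\xi)-\varphi(y';\xi)$ is within $\tau$ with probability at least $3/4$. Take the median of $\mathcal O(A^2)$ such averages and apply Hoeffding's inequality. ∎

Below, an *estimate* means an application of this lemma with $H=A^{\mathcal O(1)}$.

**Lemma A.2.** *In Step 3 of Algorithm 2, let $\phi(h)=\Phi_c(x+\sigma z_0+h)$. From $A^{\mathcal O(k)}$ estimates at points of $x+\sigma z_0+Q$, if they are accurate, one can compute $\bar h\in Q$ such that*

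$$\phi(\bar h)+(\eta+\theta)\|\bar h\|_1\le\phi(0),\tag{7}$$

$$\phi(h)+(\eta+2\theta)\|h-\bar h\|_1\ge\phi(\bar h)-\sigma\quad\text{for all }h\in Q.\tag{8}$$

*Proof.* Let $m=\lceil\log_2(4r/\sigma)\rceil=\mathcal O(\ell)$, $\tau_i=4r2^{-i}$ and $\eta_i=\eta+\theta+i\theta/m$. We construct points $h_i\in Q$ such that

$$\phi(h)+\eta_i\|h-h_i\|_1\ge\phi(h_i)-\tau_i\quad\text{for all }h\in Q.$$

The point $h_0=0$ works, since $\phi$ is 2-Lipschitz in $\ell_1$.

Given $h_i$, let $\chi(h)=\phi(h)-\phi(h_i)+\eta_{i+1}\|h-h_i\|_1$. This function is 2-Lipschitz in $\ell_1$ and vanishes at $h_i$. By the invariant, it is positive on $Q$ wherever $\|h-h_i\|_1>m\tau_i/\theta$. Estimate $\chi$ within $\tau_i/16$ on a $(\tau_i/16)$-net of the remaining part of $Q$. This takes $A^{\mathcal O(k)}$ estimates with $H=16m/\theta$.

The point with the lowest estimate has value at most $\min_Q\chi+\tau_i/4$. Take it as $h_{i+1}$ if its estimate is at most $-\tau_i/16$. Otherwise $\min_Q\chi\ge-3\tau_i/8$, and we keep $h_{i+1}=h_i$. In both cases,

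$$\chi(h_{i+1})\le\min\{0,\ \min\nolimits_Q\chi+\tau_{i+1}\}.$$

The second bound and the triangle inequality give the invariant for $i+1$, so $\bar h=h_m$ satisfies (8). Summing the first bound over $i$ gives (7). ∎

**Lemma A.3.** *Let $1\le n\le d$, let $W:\mathbb R^n\to\mathbb R$ be 1-Lipschitz, and let $V$ be as in Section 3.3. Let $\mathcal T\subseteq[-A,A]^n$ be closed, with $\Pr[Z\notin\mathcal T]\le e^{-A^2/4}$. If no $b$-flat point of $W$ lies within Euclidean distance 1 of $\mathcal T$, then*

$$\Pr\big[\|\nabla V(Z)\|_\infty>b/16\big]\ge\tfrac12e^{-2K}.$$

*Proof.* **Step 1: the Moreau envelope.** Put $\lambda=Ks$, which is at most 1 by (5), and define

$$U(z)=\min_{z'}\Big\{W(z')+\frac{\|z-z'\|^2}{2\lambda}\Big\}.$$

Then $U$ is 1-Lipschitz, $W-\lambda/2\le U\le W$, and $U-\|\cdot\|^2/(2\lambda)$ is concave. Where $g=\nabla U(z)$ exists, the minimizer is $z^*=z-\lambda g$, and

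$$W(z')\ge W(z^*)+\langle g,z'-z^*\rangle-\frac{\|z'-z^*\|^2}{2\lambda}\quad\text{for all }z'.$$

If $\|g\|_\infty<b$, then $z^*$ is $b$-flat and within distance 1 of $z$. Hence $\|\nabla U\|_\infty\ge b$ almost everywhere on $\mathcal T$.

Let $\omega=\exp((V-U)/s)$. Jensen's inequality and (4) give

$$\mathbb E\,\omega(Z)\ge1,\qquad\mathbb E\,\omega(Z)^4\le e^{2K+8}.\tag{9}$$

**Step 2: integration by parts.** Write $g=\nabla U$, $S_m=\sum_i|g_i|^m$ and $u=(g_i^{q-1})_{i\le n}$. Define

$$B(z)=S_q-\langle\nabla V-sz,u\rangle-\frac qKS_{q-2}.$$

We claim that

$$\mathbb E[\omega(Z)B(Z)]\le0.\tag{10}$$

First replace $U$ by a mollification. It remains 1-Lipschitz, has bounded second derivatives, and satisfies $\partial_{ii}U\le1/\lambda$. Since $q$ is even,

$$\operatorname{div}u=(q-1)\sum_ig_i^{q-2}\partial_{ii}U\le\frac q\lambda S_{q-2}.$$

Gaussian integration by parts gives

$$0=s\,\mathbb E[\operatorname{div}(\omega u)-\langle Z,\omega u\rangle]=\mathbb E\big[\omega\big(\langle\nabla V-g-sZ,u\rangle+s\operatorname{div}u\big)\big]\le-\mathbb E[\omega B].$$

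The mollified functions converge uniformly to $U$, and their gradients are bounded and converge almost everywhere. Since $B$ involves no second derivatives, dominated convergence proves (10).

**Step 3: a pointwise bound.** Let $\mathcal E$ be the event that $Z\notin\mathcal T$ or $\|\nabla V(Z)\|_\infty>b/16$. Almost surely outside $\mathcal E$, we have $S_q\ge b^q$ and $\|\nabla V-sZ\|_\infty\le b/8$. Split the coordinates of $g$ at magnitude $b/2$, and use $S_2\le1$ and $2^q\ge4/b^2$. For $i\in\{1,2\}$ this gives

$$S_{q-i}\le(2/b)^iS_q+(b/2)^{q-i-2}\le2(2/b)^iS_q.$$

Thus, outside $\mathcal E$,

$$B\ge S_q\Big(1-\frac b8\cdot\frac4b-\frac qK\cdot\frac8{b^2}\Big)=\frac{S_q}4\ge\frac{b^q}4.$$

On $\mathcal E$ we use $B\ge-2-s\|Z\|_\infty$, which holds because $S_m\le1$ for $m\ge2$.

**Step 4: conclusion.** The $L^4$-norm of $\|Z\|_\infty$ is at most its $L^\ell$-norm, which is at most $d^{1/\ell}\sqrt\ell\le A$. By (9), (10) and Hölder's inequality,

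$$\frac{b^q}4\le\mathbb E\big[\omega\,(3+s\|Z\|_\infty)\mathbf 1_{\mathcal E}\big]\le4e^{K/2+2}\sqrt{\Pr[\mathcal E]}.$$

Therefore $\Pr[\mathcal E]\ge b^{2q}e^{-K-4}/256\ge e^{-2K}$. Finally, $\Pr[Z\notin\mathcal T]\le e^{-A^2/4}\le\frac12e^{-2K}$ by (5). ∎

## B. Lower Bounds for Near Stationarity

### B.1. Proof of Theorem 4.4

Let $P$ be the projection, and translate so that the ball is centered at zero. For a unit vector $w$ in the subspace and $0<\tau\le\rho/4$, define

$$\phi(z)=\|z\|-4\operatorname{sign}\langle w,z\rangle\Big(|\langle w,z\rangle|-\tfrac18(\|z\|-\tau)_+\Big)_+,\qquad F(x)=\frac G6\phi(Px).$$

Then $F$ is $G$-Lipschitz. Moreover, $\phi(z)=\|z\|$ at zero and on the open set

$$D=\{z:\|z\|>2\tau,\ |\langle w,z\rangle|<\|z\|/16\}.$$

**Subgradients are large.** Write $\hat z=z/\|z\|$. Outside a null set, which may be ignored when computing $\partial\phi$, the gradient has one of two forms:

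- $\hat z$, which occurs only when $\|z\|>\tau$ and $|\langle w,\hat z\rangle|\le1/8$;
- $\alpha\hat z-4w$ with $\alpha\in[1/2,3/2]$.

Let $g\in\partial\phi(z)$. If $\|z\|<\tau$ or $|\langle w,z\rangle|>\|z\|/8$, only the second form occurs nearby, so $\|g+4w\|\le3/2$. Otherwise $g=\alpha\hat z-\beta w$ with $\alpha\ge1/2$, and its component orthogonal to $w$ has norm at least $\frac12\sqrt{63/64}$. In all cases $\|g\|\ge2/5$.

For $y\in\Omega$ and $z=Py$, we have

$$\operatorname{gap}(y,Gg/6)\ge\frac G6\big(\langle g,z\rangle+\rho\|g\|\big).$$

This is at least $G\rho/30>\epsilon$ if $\|z\|\le\rho/2$ or $z\in D$.

Suppose now that $|\langle w,Px\rangle|\le\|Px\|/32$ and $\|y-x\|\le\delta$. If $\|z\|>\rho/2$, then

$$|\langle w,z\rangle|\le\frac{\|z\|}{32}+\frac{33\delta}{32}<\frac{\|z\|}{16},$$

so $z\in D$. Hence such an $x$ is not a $(\delta,\epsilon)$-NCFWSP.

**The direction stays hidden.** Run the algorithm on $F_0(x)=G\|Px\|/6$. Choose $\tau$ so small that, with probability at least $3/4$, every nonzero projected query has norm greater than $2\tau$. Draw $w$ uniformly from the unit sphere, independently of this run.

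By the spherical cap bound, all queries and the output satisfy $|\langle w,Px\rangle|\le\|Px\|/32$, except with probability at most $2(T+1)e^{-n/2048}$. When both events hold, the run on $F$ is identical to the run on $F_0$, and it fails. Thus $\frac12\le\frac14+2(T+1)e^{-n/2048}$. ∎

### B.2. Proof of Corollary 4.5

For $p<2$, the projection of $\mathbb B_p$ onto $n$ coordinates contains a ball of radius $n^{1/2-1/p}$. The projection of $\Sigma_d$ onto $\operatorname{span}\{e_{2i-1}-e_{2i}:i\le n\}$ contains a ball of radius $(2n)^{-1/2}$. For the stated $n$, both radii are at least $32\epsilon/G$.

For $p\ge2$, we have $\mathbb B_2\subseteq\mathbb B_p$. On matrices supported on one row, the nuclear and Euclidean norms agree. So $\rho=1$ works in these two cases. ∎

## C. Convergence Analysis of Recursive Tilted Descent

### C.1. Evaluating the Partial Minimum

Fix a call of Algorithm 2 with $|J|<k$ and $r\le r_0$. Note that $\eta+3\theta\le a/2$. The function $W$ is 1-Lipschitz, because $c$ vanishes outside $J$. Define

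$$Y_h(z)=\big\|X(x+\sigma z+h)-\mathbb E_ZX(x+\sigma Z+h)\big\|_{L^2}.$$

Call $z\in\mathbb R^{J^c}$ *typical* if $\|z\|_\infty\le A$ and $Y_h(z)\le\sigma A$ for all $h\in Q$. Call it *almost typical* if it is within Euclidean distance 1 of a typical point.

**Lemma C.1.** *A standard Gaussian is typical with probability at least $1-e^{-A^2/4}$. Suppose $z_0$ is typical, (8) holds, and $z$ is almost typical. Then:*

1. *Every minimizer $h$ of $\psi_z$ over $Q$ satisfies $\|h-\bar h\|_1\le7\sigma A^3$.*
2. *From $A^{\mathcal O(k)}$ accurate estimates, one obtains $W(z)-\sigma^{-1}\psi_{z_0}(\bar h)$ within $A^{-4}/2$, and a point of $Q$ minimizing $\psi_z$ within $\sigma A^{-4}$.*

*Proof.* Applying the variance bound in (2) for each $\xi$ gives $\mathbb EY_h(Z)^2\le\sigma^2$. Also, $Y_h(z)$ is $\sigma$-Lipschitz in $z$ and 2-Lipschitz in $h$. By concentration on a $\sigma$-net of $Q$, the probability of being atypical is at most

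$$2de^{-A^2/2}+(5e^\ell)^ke^{-(A-3)^2/2}\le e^{-A^2/4}.$$

Under the stated hypotheses, every $h\in Q$ satisfies

$$\|X(x+\sigma z+h)-X(x+\sigma z_0+h)\|_{L^2}\le3\sigma A.\tag{11}$$

The corresponding difference of values of $\Phi_c$ obeys the same bound. Using this at $h$ and at $\bar h$ in (8) gives

$$\psi_z(h)-\psi_z(\bar h)\ge\theta\|h-\bar h\|_1-7\sigma A.$$

Part 1 follows from (5).

For part 2, take a $(\sigma A^{-4}/8)$-net of $\{h\in Q:\|h-\bar h\|_1\le7\sigma A^3\}$. At each net point, estimate $\psi_z(h)-\psi_{z_0}(\bar h)$ within $\sigma A^{-4}/8$. By (11), Lemma A.1 applies with $H=80A^7$. Since $\psi_z$ is 2-Lipschitz in $\ell_1$, the smallest estimate and its net point have the required accuracy. ∎

### C.2. Correctness of Discover

A *sampling fault* occurs if an estimate misses its tolerance, or if one of the points $z_0$, $Z\cos s\pm Z_i\sin s$, $Z\cos s+Z'\sin s$ is atypical. Each of these points is standard Gaussian given the history before its call or trial.

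**Lemma C.2.** *Suppose no sampling fault has occurred before Step 4, and no almost typical point is $b$-flat for $W$. Then the probability that Discover fails without a sampling fault is at most $e^{-A^2}$.*

*Proof.* Consider one trial, conditionally on the past. By Lemma A.3, $\|\nabla V(Z)\|_\infty>b/16$ with probability at least $\frac12e^{-2K}$. Fix such a $Z$. The scalar

$$\tfrac12\cot s\,\big(W(Z\cos s+Z_i\sin s)-W(Z\cos s-Z_i\sin s)\big)$$

is a centered 1-Lipschitz function of $Z_i$. By (2), its product with any coordinate of $Z_i$ is subexponential with an absolute constant.

By (3), Bernstein's inequality and $A\ge C_0b^{-2}\log(2d)$, the following holds with probability at least $1/2$: all $\|Z_i\|_\infty\le A$, and the vector $v$ computed from exact values is within $b/128$ of $\nabla V(Z)$ in $\ell_\infty$. In the absence of a fault, evaluation errors add at most $A^{-3}/(2s)\le b/128$. The selected direction then satisfies $\langle\nabla V(Z),\zeta\rangle\le-b/32$.

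Put $t_0=bs/64$, so that $t=t_0\cos s$. The vector $Z'$ is independent of $(Z,\zeta)$, so (3) gives

$$\mathbb E_{Z'}[W(z+t\zeta)-W(z)]=V(Z+t_0\zeta)-V(Z)\le-\frac{bt_0}{32}+\frac{t_0^2}{2s}\le-8at.$$

The difference inside the expectation is at least $-t$. It is therefore at most $-4at$ with probability at least $4a$. In that case the test passes unless a fault occurs, since $A^{-4}\le at/4$.

Each trial thus ends in success or a fault with probability at least $ae^{-2K}\ge e^{-3K}$. There are at least $A^2e^{3K}$ trials, which proves the claim. ∎

A *fault* now means a sampling fault, or a failure of Discover when no almost typical point is $b$-flat for $W$.

### C.3. Correctness of the Recursion

**Lemma C.3.** *Suppose no fault occurs during Descend$(x,c,r)$, where $r\le r_0$, and let $\eta=4\theta|J|$. Then all queries lie in $x+3r\mathbb B_1$, and Step 6 makes $A^{\mathcal O(1)}$ direct recursive calls. Moreover, one of the following holds:*

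1. *The call returns $y$ with $r\le\|y-x\|_1\le3r$ and*
$$\Phi_c(y)+a\|(y-x)_{J^c}\|_1+\eta\|y-x\|_1\le\Phi_c(x).\tag{12}$$
2. *The run halts with an output within $\ell_1$-distance $\delta$ of a $b$-flat point of $\Phi$, and both points lie in $x+3r\mathbb B_1$.*

*Proof.* We use downward induction on $|J|$. If $|J|=k$, then $\|y-x\|_1=r$ and

$$\Phi_c(y)-\Phi_c(x)\le r/\sqrt k-ar\le-ar/2=-\eta r,$$

which proves (12).

Let $|J|<k$. The queries in Steps 3–5, and the points constructed there, have the form $x+\sigma z+h$ with $z$ almost typical and $h\in Q$. By (6), they lie in $x+3r\mathbb B_1$.

**Step 1: halting is correct.** Suppose Discover fails. Since there is no fault, some almost typical $z^*$ is $b$-flat for $W$. Let $h^*$ minimize $\psi_{z^*}$ over $Q$. As $\|\bar h\|_1<r$, Lemma C.1 and (6) place $h^*$ in the interior of $Q$ relative to $\mathbb R^J$. For $(z,h)$ near $(z^*,h^*)$,

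$$\psi_z(h)\ge\sigma W(z)\ge\psi_{z^*}(h^*)-b\sigma\|z-z^*\|_1.$$

The difference $\psi_z(h)-\Phi(x+\sigma z+h)$ depends only on $h$, and it is Lipschitz in $\ell_1$ with constant $3a/2\le b$. Hence $x+\sigma z^*+h^*$ is $b$-flat for $\Phi$. Its $\ell_1$-distance from the output $x+\bar h$ is at most $7\sigma A^3+2\sigma dA\le\min\{r,\delta\}$.

**Step 2: discovery gives a positive gain.** Suppose Discover returns $(z,\zeta)$. Then $W(z+t\zeta)\le W(z)-2at$. Define a potential and a gain by

$$\Psi(y)=\Phi_c(y)+a\|(y-x')_{J^c}\|_1+(\eta+3\theta)\|y-x'\|_1,\qquad\Gamma(y)=\sigma W(z)-\Psi(y).$$

For $h\in Q$ we have $\Psi(x+\sigma z+h)=\psi_z(h)\ge\sigma W(z)$. The point $y$ of Step 5 satisfies

$$\Psi(y)\le\sigma W(z+t\zeta)+\sigma A^{-4}+\tfrac32a\sigma t.$$

Its gain is therefore at least $a\sigma t/4\ge\sigma A^{-3}/4$.

**Step 3: a gain forces a large coordinate.** Suppose $\|y-x\|_1<r$, and let $w=(y-x')_{J^c}$. Then $y-w\in x+\sigma z+Q$, so $\Psi(y-w)\ge\sigma W(z)$. Consequently,

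$$\Gamma(y)\le\|w\|-a\|w\|_1\le\sqrt{\|w\|_1\|w\|_\infty}-a\|w\|_1\le\frac{\|w\|_\infty}{4a}.\tag{13}$$

Also $\|w\|_\infty\le r+\sigma A\le2r$. The recursive radius $r'=|w_j|/6$ is thus at most $r/3$, and $y+3r'\mathbb B_1\subseteq x+2r\mathbb B_1$. By induction, all queries of the recursive call lie in this ball, and conclusion 2 holds if that call halts.

**Step 4: the gain grows geometrically.** Suppose the recursive call, with tilt $c'$, returns $y^+$. Put $u=y^+-y$. Since $\|u\|_1\le3r'\le|w_j|$, coordinate $j$ does not cross zero:

$$|w_j+u_j|-|w_j|=\operatorname{sign}(w_j)u_j.$$

Use this identity for coordinate $j$, the triangle inequality for the other terms, and then (12) for the recursive call. We obtain

$$\Psi(y^+)-\Psi(y)\le\Phi_{c'}(y^+)-\Phi_{c'}(y)+a\|u_{(J\cup\{j\})^c}\|_1+(\eta+3\theta)\|u\|_1\le-\theta\|u\|_1\le-\theta r'.$$

By (13), $\Gamma(y^+)\ge(1+2a\theta/3)\Gamma(y)$. The gain starts at $\sigma A^{-3}/4$ or more, and it is at most $r/(2a)$ while the loop continues. So the loop has $\mathcal O((a\theta)^{-1}(\ell+\log A))=A^{\mathcal O(1)}$ iterations.

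**Step 5: the perturbations are paid for.** Let $N(u)=a\|u_{J^c}\|_1+(\eta+\theta)\|u\|_1$. A point $y$ returned after the loop satisfies $\Psi(y)\le\sigma W(z)\le\Phi_c(x')$. Consider the path

$$x\ \to\ x+\sigma z_0\ \to\ x+\sigma z_0+\bar h\ \to\ x'\ \to\ y.$$

Charge each move its change in $\Phi_c$ plus its $N$-length. The second move has nonpositive charge by (7). The fourth has nonpositive charge because $\Psi(y)\le\Phi_c(x')$. The other two moves are supported outside $J$ and have total $\ell_1$-length at most $3\sigma dA$. Their total charge is at most $6\sigma dA$, which is at most $\theta r$ by (5) and (6).

Hence $\Phi_c(y)+N(y-x)\le\Phi_c(x)+\theta r$. Since $\|y-x\|_1\ge r$, this proves (12).

A return in Step 3 of the algorithm uses only the first two moves. There $\|y-x\|_1\ge\|\bar h\|_1\ge r$, so the same argument applies. ∎

### C.4. Proof of Theorem 5.1

Until the first fault, the proof of Lemma C.3 bounds the branching of the recursion by $A^{\mathcal O(1)}$. The depth is at most $k$, so there are $A^{\mathcal O(k)}$ calls. Since $K=\mathcal O(k\log k)$, each call makes $A^{\mathcal O(k)}$ trials. By Lemmas A.1, A.2 and C.1, the total number of FQO calls is $A^{\mathcal O(k)}=(\ell/b)^{\mathcal O(1/b^2)}$.

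There are likewise $A^{\mathcal O(k)}$ opportunities for a first fault. By Lemmas A.1, C.1 and C.2, each has probability at most $e^{-A^2/4}$. For large $C_0$, the total is at most $A^{\mathcal O(k)}e^{-A^2/4}\le e^{-\ell}\le\Lambda$. Without a fault, the run is not aborted, and Lemma C.3 with $c=0$ gives the theorem. ∎

## D. Convergence Analysis of ZO-RTD

### D.1. Proof of Theorem 5.2

First suppose $\mathbb B_1\subseteq\Omega\subseteq R\,\mathbb B_p$. The components $(f(\cdot;\xi)+G\operatorname{dist}(\cdot,\Omega'))/(2G)$ satisfy Assumption 3.1 with constant 1. By convexity,

$$\Omega'+3r_0\mathbb B_1\subseteq(1-\nu)\Omega+\nu\Omega=\Omega.$$

So all queries are feasible, as are the output and the flat point supplied by Theorem 5.1.

With probability at least $1-\Lambda$, every run of Descend satisfies that theorem. Projection onto $\Omega'$ does not increase $\Phi$, since $F$ is $G$-Lipschitz. Each run that returns therefore lowers $\Phi$ by at least $ar_0$. The oscillation of $\Phi$ on $\Omega'\subseteq R\,\mathbb B_2$ is at most $R$, so one of the $M=\mathcal O(\kappa^{3/2})$ runs halts. The query bound follows from Theorem 5.1 and $b^{-2}=\kappa$.

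Let $y$ be the resulting flat point. The sum rule gives $g\in\partial F(y)$ and $g'\in G\,\partial\operatorname{dist}(\cdot,\Omega')(y)$ with

$$\|g+g'\|_\infty\le2Gb,\qquad\|g+g'\|\le2G.$$

For the exponent $p^*$ dual to $p$, interpolation gives

$$\|g+g'\|_{p^*}\le2Gb^{(2-p)/p}=\frac\epsilon{8R}.\tag{14}$$

Convexity of the distance function gives $\langle g',y-u'\rangle\ge0$ for all $u'\in\Omega'$. Hence, for every $u\in\Omega$,

$$\langle g,y-u\rangle\le\langle g+g',y-(1-\nu)u\rangle-\nu\langle g,u\rangle\le\frac\epsilon{8R}\cdot2R+\nu GR=\frac\epsilon2.\tag{15}$$

Thus $y$ is an $(\epsilon/2)$-CFWSP within distance $\min\{\delta,\epsilon/(2G)\}$ of the output. Proposition 4.3 gives the GFWSP guarantee.

**The simplex.** Let $T$ be the orthogonal projection onto the hyperplane $\{x:\sum_ix_i=1\}$, and let $T_0$ be its linear part. Then $\Pi(v)=T|v|$ is 1-Lipschitz and maps $\mathbb B_1$ into $\Sigma_d$. The function $\Phi$ built from $F\circ\Pi$ is invariant under sign changes. We may therefore replace the flat point $y$ by $|y|$, which leaves $\Pi(y)$ unchanged.

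On $\mathbb R^d_+$ we have $F\circ\Pi=F\circ T$. The optimality condition over this orthant gives

$$\|T_0g+g'+g''\|_\infty\le2Gb=\epsilon/8,$$

where $g\in\partial F(Ty)$, the vector $g'$ is as above, and $g''$ is normal to $\mathbb R^d_+$ at $y$.

For $u\in\Sigma_d$, both $g'$ and $g''$ have nonnegative inner product with $y-(1-\nu)u$. The computation in (15) then yields

$$\langle g,Ty-u\rangle=\langle T_0g,y-u\rangle\le\epsilon/2.$$

So $\Pi(y)$ is an $(\epsilon/2)$-CFWSP on $\Sigma_d$. Since $\Pi$ does not increase distances, both guarantees follow. ∎

### D.2. Proof of Corollary 5.3

Run Algorithm 3 from any point of $\Omega$, with $\nu=0$ and $r_0=\frac13\min\{\delta,\epsilon/(2G)\}$. Output the starting point $x\in\Omega$ of the run of Descend that halts. There are at most $M=\mathcal O(\kappa^{3/2}/\delta)$ runs, and the flat point $y$ satisfies $\|y-x\|\le3r_0\le\delta$. By (14), every $u\in\Omega$ satisfies

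$$\langle g,x-u\rangle=\langle g+g',x-u\rangle-\langle g',y-u\rangle+\langle g',y-x\rangle\le\frac\epsilon4+3Gr_0\le\epsilon.\qquad∎$$

### D.3. Proof of Corollary 5.4

Apply Theorem 5.1 to $\Phi=F/G$ at $x=0$, with $b^{1-2/p^*}=\epsilon/G$ and $r_0=2\Delta/(aG)$. A decrease of $ar_0=2\Delta/G$ is impossible. So, with probability at least $1-\Lambda$, the run halts within distance $\delta$ of a $b$-flat point.

Some subgradient of $F$ at that point satisfies $\|g\|_\infty\le Gb$ and $\|g\|\le G$. Interpolation gives $\|g\|_{p^*}\le\epsilon$. Since $b$ is fixed, the number of FQO calls is polynomial in $\ell$. ∎
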